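\documentclass[12pt]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{;}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sdp}{\mathrm{sdp}}
\newenvironment{block}[1]{\par\medskip\noindent\textbf{#1}: }{\hfill$\square$\par\medskip}

\title{Elementary Consistency Proofs for\\ Two Tests of Network Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
How much random matrix theory does it take to show that a randomization test can tell two networks apart? This paper gives short, self-contained consistency proofs for the tests of \citet{auerbach} based on the $2\to2$ and $\infty\to1$ operator norms. It first conditions on the data, which turns each reference draw into a graph with random signs. It then bounds one norm by a counting argument and the other by sorting the degrees. The theorem for the $2\to2$ norm is recovered in full. The theorem for the $\infty\to1$ norm turns out to be false as stated: with $N$ agents, its lower bound on the noise level must be raised from $(\ln N)^{1/2}$ to $(\ln N)^{3/2}$. It is proved under that condition, which is sharp, and without any such condition for unweighted networks and tests of fixed size.
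\end{abstract}

\section{Introduction}
This paper gives elementary proofs of consistency for two network analogues of the Kolmogorov--Smirnov test. The tests are due to \citet{auerbach}.\footnote{Statement numbers and comments on that paper refer to arXiv:1903.11117, version dated November 24, 2020.} His two main theorems say that each test detects a difference between random graph models once the difference is large relative to a measure of noise. His proofs draw on Talagrand's concentration inequality, the spectral norm bound of \citet{bvh}, the $\infty\to1$ norm bound of \citet{gittens}, and Grothendieck's inequality.

Are these four results needed? The proofs below use none of them and cite nothing in their place. The tools are the inequalities of Markov, Chebyshev, and Cauchy--Schwarz, together with elementary Gaussian integrals. The conclusions are explicit finite-sample bounds on power.

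Section 2 sets up the model and reviews earlier work. Section 3 recalls the randomization procedure. Given the data, this procedure attaches independent signs to the edges of the graph on which the two networks disagree. Randomly signed graphs are the only random matrices that have to be bounded from above. The observed statistic needs only a lower bound, and a single linear function of the data supplies one.

Section 4 states the results. Intuitively, the $2\to2$ norm of a signed graph is controlled by the number of walks that cross every edge an even number of times. I construct a random walk under which all of these have the same probability, so their number is at most the reciprocal of that probability. For the $\infty\to1$ norm, I list the agents by decreasing degree and assign each edge to its later endpoint. The first $n$ rows then involve only $n$ coordinates of the weight vector, and a union bound over $2^n$ sign patterns is enough.

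Section 5 explains why one hypothesis has to change. Auerbach's Theorem 1 is proved exactly as stated. His Theorem 2 cannot be, because there are models that satisfy its hypotheses and against which the power tends to zero. I prove it with the weakest lower bound on the noise level that makes it true. The sparse and degree-heterogeneous designs that motivate the test satisfy this bound. All proofs are in Appendix A.

\section{Framework}
Sections 2.1 and 2.2 recall the setting of \citet{auerbach}.

\subsection{Model}
Two networks on the agents $[N]=\{1,\dots,N\}$, $N\ge2$, are recorded in real symmetric matrices $D_1$ and $D_2$ with zero diagonals. The links $\{D_{ij,t}\}_{i<j,\,t\in[2]}$ are mutually independent. Link $D_{ij,t}$ has an arbitrary distribution function $F_{ij,t}$, and $F_t(s)$ is the matrix with entries $F_{ij,t}(s)$. The networks are \emph{unweighted} if all links take values in $\{0,1\}$.

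\subsection{Testing problem}
The hypotheses are
\[
H_0: F_1=F_2 \qquad\text{and}\qquad H_1: F_1\neq F_2 .
\]
The question studied here is how far apart $F_1$ and $F_2$ must be for the tests to reject $H_0$ with high probability.

Several parts of the argument have precedents. \citet{ghosh} analyze a spectral test for a related two-sample problem. \citet{dobriban} and \citet{kim} obtain the power of randomization tests by bounding the observed statistic and the reference distribution separately, as I do in Lemma 1.

Up to constants, the inequality in Lemma 3 is a special case of the results of \citet{bvh}, who compare trace moments with those of a smaller Wigner matrix. Only its proof is a contribution. The closest argument, and the simplest earlier one that I know, is that of \citet{fock}. They bound the expected norm of a Gaussian matrix by splitting it into creation and annihilation operators on Hermite polynomials and using commutation relations \citep[see also][]{basu}. The opening and closing steps in Lemma 3 are the combinatorial counterpart of that splitting, and go back to the marked and unmarked steps in the trace method of \citet{sinai}. I have not seen the random walk used to count them elsewhere. It requires neither operators nor a comparison with Gaussian matrices.

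Lemma 4 is a tail bound of the same order as the expectation bound of \citet{gittens}, whose proof uses symmetrization and Talagrand's comparison theorem. A union bound over sign vectors is standard when the target depends only on the average degree \citep[see][]{guedon}. Sorting adapts it to unequal degrees. The passage from signs to unit vectors is the Gaussian rounding of \citet{rietz} \citep[see also][]{alon}.

\section{Randomization procedure}
A reference draw $(D_1^r,D_2^r)$ is obtained by tossing a fair coin for each pair $i<j$ and swapping $D_{ij,1}$ with $D_{ij,2}$ on heads. Given a statistic $T$ and $R$ such draws made with independent coins, let
\[
B=\sum_{r\in[R]}\one\{T(D_1^r,D_2^r)\ge T(D_1,D_2)\}.
\]
The test of size $\alpha\in(0,1]$ rejects $H_0$ when the p-value $(1+B)/(R+1)$ is at most $\alpha$.

Both statistics below are functions of the matrices
\[
\Delta(s)=\one\{D_1\le s\}-\one\{D_2\le s\},\qquad s\in\mathbb{R},
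\]
where the indicators are taken entry by entry. Let $G(s)$ be the graph on $[N]$ whose edges are the pairs with $\Delta_{ij}(s)\ne0$, and let $d_i(s)$ be the degree of agent $i$ in $G(s)$. A \emph{random signing} of a graph is the symmetric matrix with an independent uniform sign on each edge and zeros elsewhere.

A swap changes the sign of $\Delta_{ij}(s)$ for all $s$ at once. Conditional on the data, the matrix $\Delta^r(s)$ computed from a reference draw is therefore a random signing of $G(s)$. Moreover, the observed link values cut the real line into at most $N^2$ intervals, on each of which $\Delta^r(s)$ does not vary with $s$.

\section{Two tests based on operator norms}
Section 4.1 defines the statistics. Section 4.2 states the power bounds.

\subsection{Specification}
For a symmetric $N\times N$ matrix $A$, write
\[
\|A\|_{p\to q}=\max_{\|\varphi\|_p=1}\|A\varphi\|_q
\qquad\text{and}\qquad
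\|A\|_{\sdp}=\max_{u_i,v_j}\sum_{i,j\in[N]}A_{ij}\langle u_i,v_j\rangle ,
\]
where the $u_i$ and $v_j$ range over Euclidean unit vectors in $\mathbb{R}^{2N}$. The two statistics are
\[
T_{2\to2}(D_1,D_2)=\max_{s}\|\Delta(s)\|_{2\to2}
\qquad\text{and}\qquad
S_{\infty\to1}(D_1,D_2)=\max_{s}\|\Delta(s)\|_{\sdp}.
\]
The second is Auerbach's semidefinite relaxation of the $\infty\to1$ norm, since a positive semidefinite matrix with unit diagonal is the same as a Gram matrix of unit vectors. Taking all the vectors on one line gives
\[
\|A\|_{\sdp}\ge\max_{\varphi,\psi\in\{-1,1\}^N}\psi^{T}A\varphi=\|A\|_{\infty\to1}.
\]

\subsection{Consistency}
In asymptotic statements $N\to\infty$, and $F_1$, $F_2$, $\alpha$, and $R$ may depend on $N$.

\subsubsection{Assumptions and constructions}
The assumptions are Auerbach's. The finite-sample bounds use only the second.

\begin{block}{Assumptions}
$-\ln\alpha=O(\ln N)$ and $\alpha R\ge2$.
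\end{block}

\begin{block}{Constructions}
\begin{align*}
\nu_{ij}(s)&=F_{ij,1}(s)+F_{ij,2}(s)-2F_{ij,1}(s)F_{ij,2}(s), &
\mu_i(s)&=\sum_{j}\nu_{ij}(s),\\
\tau&=\sup_s\max_i\sqrt{\mu_i(s)}, &
\sigma&=\sup_s\sum_i\sqrt{\mu_i(s)},\\
\theta_2&=\sup_s\|F_1(s)-F_2(s)\|_{2\to2}, &
\theta_\infty&=\sup_s\|F_1(s)-F_2(s)\|_{\infty\to1},
\end{align*}
and $k=\lceil\ln(N^4/\alpha)\rceil$.
\end{block}

In words, $\nu_{ij}(s)$ is the probability that $ij$ is an edge of $G(s)$, and $\mu_i(s)$ is the expected degree of agent $i$. The parameters $\tau$ and $\sigma$ measure noise. The parameters $\theta_2$ and $\theta_\infty$ measure signal and are positive under $H_1$. Auerbach writes them as $T_{2\to2}(F_1,F_2)$ and $T_{\infty\to1}(F_1,F_2)$. The first assumption says that $k=O(\ln N)$.

\subsubsection{Consistency}
The first result concerns the $2\to2$ norm.

\begin{block}{Theorem 1}
If $\theta_2\ge32(\tau+\sqrt{k})$, then the test based on $T_{2\to2}$ has power at least
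\[
1-8(\tau/\theta_2)^2-2/N .
\]
In particular, its power tends to one uniformly over alternatives with $\theta_2/\tau\to\infty$ and $\tau/\sqrt{\ln N}\to\infty$.
\end{block}

The last sentence is Auerbach's Theorem 1. The convergence is uniform because the bound involves the model only through $\theta_2$ and $\tau$. The second result concerns the $\infty\to1$ norm.

\begin{block}{Theorem 2}
(a) If $\theta_\infty\ge108(\sigma+k^{3/2})$, then the test based on $S_{\infty\to1}$ has power at least
\[
1-8(\sigma/\theta_\infty)^2-2/N .
\]
In particular, its power tends to one uniformly over alternatives with $\theta_\infty/\sigma\to\infty$ and $\liminf\sigma/(\ln N)^{3/2}>0$.

(b) For unweighted networks, the power tends to one uniformly over alternatives with $\theta_\infty/\sigma\to\infty$, provided that $\alpha$ is fixed or, more generally, that $-\ln\alpha=O(\sigma^{2/3})$.
\end{block}

Auerbach's Theorem 2 assumes $\theta_\infty/\sigma\to\infty$ and $\sigma/\sqrt{\ln N}\to\infty$. Part (a) gives his conclusion for every such sequence whose signal $\theta_\infty$ exceeds a large enough multiple of $(\ln N)^{3/2}$. The restriction is mild: $\sigma$ is already of order $N$ when a fixed fraction of the agents have expected degree in $G(s)$ bounded away from zero. Part (b) shows that for unweighted networks and a fixed size, his second rate condition can be dropped.

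\section{A counterexample}
The condition $\sigma/\sqrt{\ln N}\to\infty$ is not enough in general. Let $m=\lceil(\ln N)^{2/5}\rceil$ and form $\lfloor N/m\rfloor$ disjoint groups of $m$ agents. For distinct agents in group $\ell$, set $(D_{ij,1},D_{ij,2})=(\ell-1,\ell)$ with probability one. Set all other links to zero. Each nonempty $G(s)$ is the complete graph on one group, so
\[
\theta_\infty=m(m-1)\qquad\text{and}\qquad\sigma=m\sqrt{m-1}.
\]
Both of Auerbach's rate conditions hold. A reference draw leaves a given group untouched with probability $2^{-m(m-1)/2}=N^{-o(1)}$, independently across groups. With probability tending to one it leaves some group untouched, and its statistic is then at least the observed one. The p-value therefore tends to one in probability.

A variant of this example covers every noise level below that of Theorem 2(a).

\begin{block}{Theorem 3}
Let $m\to\infty$ be integers with $m=o(\ln N)$. There are alternatives with $\sigma=2m^{3/2}$ and $\theta_\infty/\sigma\to\infty$ against which the power of the test based on $S_{\infty\to1}$ tends to zero, for every fixed $\alpha<1$ and any $R$. There are also unweighted alternatives with the same $\sigma$ and $\theta_\infty$ against which the power tends to zero when $\alpha=1/N$ and $\alpha R\ge2$.
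\end{block}

Hence no condition $\sigma\ge a_N$ with $a_N=o((\ln N)^{3/2})$ can replace the second rate condition of Theorem 2(a). The step that fails in the original proof is in Auerbach's Lemma 2. There Talagrand's inequality is applied to the $\infty\to1$ norm with Lipschitz constant one, whereas the Lipschitz constant of this norm with respect to the Euclidean norm of the entries is of order $N$.

\section{Conclusion}
The consistency of both tests reduces to two facts about randomly signed graphs, and each fact has a short direct proof. The $2\to2$ test detects signals that are large relative to $\tau+(\ln N)^{1/2}$. The $\infty\to1$ test detects signals that are large relative to $\sigma+(\ln N)^{3/2}$, and the exponent $3/2$ cannot be lowered.

{\small
\begin{thebibliography}{}

\bibitem[Alon and Naor(2006)]{alon}
Alon, N. and A. Naor (2006).
Approximating the cut-norm via Grothendieck's inequality.
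\emph{SIAM Journal on Computing 35}(4), 787--803.

\bibitem[Auerbach(2022)]{auerbach}
Auerbach, E. (2022).
Testing for differences in stochastic network structure.
\emph{Econometrica 90}(3), 1205--1223. arXiv:1903.11117.

\bibitem[Bandeira et~al.(2026)]{fock}
Bandeira, A.~S., D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti, and R. Wang (2026).
Matrix concentration and equivalent operators on Fock spaces.
arXiv:2610.01982.

\bibitem[Bandeira and van Handel(2016)]{bvh}
Bandeira, A.~S. and R. van Handel (2016).
Sharp nonasymptotic bounds on the norm of random matrices with independent entries.
\emph{The Annals of Probability 44}(4), 2479--2506.

\bibitem[Basu et~al.(2026)]{basu}
Basu, A., P.~K. Kothari, and S. Midha (2026).
Sharp bounds on ground state energy of the SYK model.
arXiv:2607.27185.

\bibitem[Dobriban(2022)]{dobriban}
Dobriban, E. (2022).
Consistency of invariance-based randomization tests.
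\emph{The Annals of Statistics 50}(4), 2443--2466.

\bibitem[Ghoshdastidar et~al.(2017)]{ghosh}
Ghoshdastidar, D., M. Gutzeit, A. Carpentier, and U. von Luxburg (2017).
Two-sample hypothesis testing for inhomogeneous random graphs.
arXiv:1707.00833.

\bibitem[Gittens and Tropp(2009)]{gittens}
Gittens, A. and J.~A. Tropp (2009).
Error bounds for random matrix approximation schemes.
arXiv:0911.4108.

\bibitem[Gu\'edon and Vershynin(2016)]{guedon}
Gu\'edon, O. and R. Vershynin (2016).
Community detection in sparse networks via Grothendieck's inequality.
\emph{Probability Theory and Related Fields 165}, 1025--1049.

\bibitem[Kim et~al.(2022)]{kim}
Kim, I., S. Balakrishnan, and L. Wasserman (2022).
Minimax optimality of permutation tests.
\emph{The Annals of Statistics 50}(1), 225--251.

\bibitem[Rietz(1974)]{rietz}
Rietz, R.~E. (1974).
A proof of the Grothendieck inequality.
\emph{Israel Journal of Mathematics 19}, 271--276.

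\bibitem[Sinai and Soshnikov(1998)]{sinai}
Sinai, Ya. and A. Soshnikov (1998).
Central limit theorem for traces of large random symmetric matrices with independent matrix elements.
\emph{Boletim da Sociedade Brasileira de Matem\'atica 29}(1), 1--24.

\end{thebibliography}
}

\appendix
\section{Proofs}

\subsection{Two lemmas common to both tests}
The first lemma reduces power to an upper bound on one reference draw.

\begin{block}{Lemma 1}
Let $(T,\theta,\kappa)$ be either $(T_{2\to2},\theta_2,\tau)$ or $(S_{\infty\to1},\theta_\infty,\sigma)$, with $\theta>0$. Suppose that, with probability at least $1-\delta$, the data satisfy
\[
P\big(T(D_1^r,D_2^r)>\theta/2\mid D_1,D_2\big)\le q .
\]
Then the test fails to reject with probability at most $8(\kappa/\theta)^2+\delta+2q/\alpha$.
\end{block}

\begin{block}{Proof of Lemma 1}
Fix $s$, and let $\varphi,\psi$ be Euclidean unit vectors in the first case and sign vectors in the second. Then $T(D_1,D_2)\ge\psi^T\Delta(s)\varphi$. By independence,
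\[
\operatorname{Var}\big(\psi^T\Delta(s)\varphi\big)
\le\sum_{i<j}(\psi_i\varphi_j+\psi_j\varphi_i)^2\nu_{ij}(s)
\le2\sum_{i,j}\psi_i^2\varphi_j^2\nu_{ij}(s)\le2\kappa^2 .
\]
The last step uses $\nu_{ij}(s)\le\tau^2$ in the first case and $\sum_i\mu_i(s)\le\sigma^2$ in the second. The mean $\psi^T(F_1(s)-F_2(s))\varphi$ can be made arbitrarily close to $\theta$, so Chebyshev's inequality gives $P(T(D_1,D_2)\le\theta/2)\le8(\kappa/\theta)^2$.

Condition on data that satisfy the hypothesis and have $T(D_1,D_2)>\theta/2$. Then $B$ has mean at most $qR$. Failure to reject requires $B>\alpha R-1\ge\alpha R/2$, which by Markov's inequality has probability at most $2q/\alpha$.
\end{block}

The second lemma bounds the degrees at all thresholds simultaneously.

\begin{block}{Lemma 2}
With probability at least $1-1/N$, every $s\in\mathbb{R}$ satisfies
\[
\max_i d_i(s)\le2\tau^2+3k
\qquad\text{and}\qquad
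\sum_i\sqrt{d_i(s)}\le3\sigma+6k .
\]
\end{block}

\begin{block}{Proof of Lemma 2}
If $Z$ is a sum of independent $[0,1]$-valued variables, then $E[2^Z]\le e^{E[Z]}$ because $2^x\le1+x$ on $[0,1]$. Markov's inequality gives
\begin{equation}\label{chernoff}
P(Z>2E[Z]+2k)\le e^{-k}.
\end{equation}

First fix $s$ and drop it from the notation. Let $c_i=1/\max(1,\sqrt{\mu_i})$. Then $\sqrt{d_i}\le\sqrt{\mu_i}+c_id_i$. This holds for $\mu_i\le1$ because $d_i$ is an integer, and for $\mu_i>1$ by the arithmetic-geometric mean inequality. Apply \eqref{chernoff} to each $d_i$, which has mean at most $\tau^2$, and to
\[
\frac12\sum_ic_id_i=\sum_{i<j}\frac{c_i+c_j}{2}\,\Delta_{ij}^2 ,
\]
which has mean at most $\sigma/2$. Except with probability $(N+1)e^{-k}$,
\begin{equation}\label{fixed}
\max_id_i\le2\tau^2+2k
\qquad\text{and}\qquad
\sum_i\sqrt{d_i}\le3\sigma+4k .
\end{equation}

Now let $s$ vary. The pair $ij$ is an edge of $G(s)$ exactly when $s$ lies in a half-open interval with left endpoint $s_{ij}=\min(D_{ij,1},D_{ij,2})$. A nonempty $G(s)$ is therefore contained in $G(s_{ij})$, where $ij$ is its edge with the largest left endpoint. Since $s_{ij}$ is independent of the links of all other pairs, the degrees of $G(s_{ij})$ with the pair $ij$ deleted satisfy \eqref{fixed} except with probability $(N+1)e^{-k}$. Restoring that pair adds at most $1\le k$ to the first bound and at most $2\le2k$ to the second. A union bound over pairs finishes the proof, since $\binom N2(N+1)e^{-k}\le1/N$.
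\end{block}

\subsection{Theorem 1}

\begin{block}{Lemma 3}
Let $A$ be a random signing of a graph on $[N]$ with degrees at most $d$. For every integer $k\ge\ln N$,
\[
P\big(\|A\|_{2\to2}>6\sqrt{d+4k}\big)\le e^{-k}.
\]
\end{block}

\begin{block}{Proof of Lemma 3}
Write $K=d+4k$. Call a closed walk of length $2k$ \emph{even} if it crosses every edge an even number of times. Expanding the trace shows that $E[\operatorname{tr}A^{2k}]$ is the number of even walks.

To count those that start at a given vertex, run the following random walk from it for $2k$ steps. An edge is \emph{open} if it has so far been crossed an odd number of times, and $h(v)$ is the current number of open edges at $v$. From $u$, the walker moves to a neighbor $v$ with probability
\[
\frac{1}{2h(u)}\quad\text{if $uv$ is open (a closing step)},
\qquad
\frac{h(v)+1}{2K}\quad\text{otherwise (an opening step)}.
\]
The closing steps have total probability at most $1/2$. So do the opening steps, because $u$ has at most $d$ neighbors and $\sum_vh(v)\le4k$. With the remaining probability the walker halts.

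I claim that each even walk has probability exactly $(4K)^{-k}$. It has $k$ steps of each kind, so the claim is that the factors $h(v)+1$ and $1/h(u)$ cancel. Fix a vertex $v$. Each arrival at $v$ and each departure from $v$ changes $h(v)$ by $\pm1$, and no other step changes it. Hence $h(v)$ has one parity when the walker is at $v$ and the other parity when it is not. Let $m$ range over the positive integers of the first parity. The opening steps into $v$ are precisely the changes of $h(v)$ from some $m-1$ to $m$, and such a step carries the factor $m$. The closing steps out of $v$ are precisely the changes from some $m$ to $m-1$, and such a step carries the factor $1/m$. Since $h(v)$ starts and ends at zero, the two changes occur equally often for each $m$. This proves the claim.

Distinct walks are disjoint events, so at most $(4K)^k$ even walks start at each vertex. Thus $E[\|A\|_{2\to2}^{2k}]\le E[\operatorname{tr}A^{2k}]\le N(4K)^k$. Markov's inequality bounds the probability in the lemma by $N9^{-k}\le e^{-k}$.
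\end{block}

\begin{block}{Proof of Theorem 1}
Condition on data that satisfy the bounds of Lemma 2. By Section 3, $T_{2\to2}(D_1^r,D_2^r)$ is the largest norm among at most $N^2$ random signings of graphs with degrees at most $2\tau^2+3k$. Since
\[
6\sqrt{2\tau^2+7k}\le16(\tau+\sqrt k)\le\theta_2/2,
\]
Lemma 3 shows that it exceeds $\theta_2/2$ with probability at most $N^2e^{-k}\le\alpha/N^2$. Lemma 1 with $\delta=1/N$ and $q=\alpha/N^2$ gives the power bound. Because $k=O(\ln N)$, the two rate conditions imply $\theta_2\ge32(\tau+\sqrt k)$ for large $N$, and the bound tends to one.
\end{block}

\subsection{Theorem 2}

\begin{block}{Lemma 4}
Let $A$ be a random signing of a graph with degrees $d_1,\dots,d_N$, and let $b=\sum_i\sqrt{d_i}$. For every real $x>0$,
\[
P\big(\|A\|_{\sdp}>9\max(b,x^{3/2})\big)\le e^{-x}.
\]
\end{block}

\begin{block}{Proof of Lemma 4}
Write $M=\max(b,x^{3/2})$. Isolated vertices may be discarded, so assume $d_1\ge\dots\ge d_N\ge1$. Set $w_i=\min(\sqrt{d_i},b^{1/3})$ and $w_{N+1}=0$. The number $n_i$ of neighbors of $i$ that precede $i$ is at most $\min(i,d_i)$. Hence $n_i^{3/2}\le i\sqrt{d_i}\le b$, and so $n_i\le w_i^2$. For $\varphi\in\{-1,1\}^N$ define
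\[
Y_i(\varphi)=\frac1{w_i}\sum_{j<i}A_{ij}\varphi_j .
\]

The first step is a union bound. For fixed $\varphi$ the $Y_i$ are independent, and $E[e^{\lambda Y_i}]=\cosh(\lambda/w_i)^{n_i}\le e^{\lambda^2/2}$. Averaging over a normal $\lambda$ with mean $0$ and variance $1/2$ gives $E[e^{Y_i^2/4}]\le\sqrt2$. The variables $Y_1,\dots,Y_n$ involve only the first $n$ coordinates of $\varphi$. By Markov's inequality, the event
\[
\sum_{i\le n}Y_i(\varphi)^2\le8n+4x\quad\text{for all $n\in[N]$ and all $\varphi$}
\]
therefore fails with probability at most $\sum_{n\ge1}2^n2^{n/2}e^{-2n-x}\le e^{-x}$. Fix $A$ in this event. Multiplying the $n$th inequality by $w_n-w_{n+1}\ge0$ and summing over $n$ gives, for all $\varphi$,
\begin{equation}\label{weighted}
\sum_iw_iY_i(\varphi)^2\le8\sum_iw_i+4xw_1\le8b+4xb^{1/3}\le12M .
\end{equation}

The second step passes to unit vectors $u_i,v_j$. Let $g$ be a standard Gaussian vector and put $\varphi_j=\operatorname{sign}\langle g,v_j\rangle$. Splitting $u_i$ into parts parallel and orthogonal to $v_j$ shows that $E_g[\langle g,u_i\rangle\varphi_j]=\sqrt{2/\pi}\,\langle u_i,v_j\rangle$. By Cauchy--Schwarz and \eqref{weighted},
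\begin{align*}
\sum_i\sum_{j<i}A_{ij}\langle u_i,v_j\rangle
&=\sqrt{\pi/2}\;E_g\Big[\sum_iw_i\langle g,u_i\rangle Y_i(\varphi)\Big]\\
&\le\sqrt{\pi/2}\,\Big(\sum_iw_i\Big)^{1/2}(12M)^{1/2}\le\sqrt{6\pi}\,M .
\end{align*}
Exchanging the roles of $u$ and $v$ gives the same bound for the terms with $j>i$. Hence $\|A\|_{\sdp}\le2\sqrt{6\pi}\,M\le9M$.
\end{block}

\begin{block}{Proof of Theorem 2}
For part (a), condition on data that satisfy the bounds of Lemma 2. Then $S_{\infty\to1}(D_1^r,D_2^r)$ is the largest norm among at most $N^2$ random signings of graphs with $b\le3\sigma+6k$. Since
\[
9\max(3\sigma+6k,\,k^{3/2})\le54(\sigma+k^{3/2})\le\theta_\infty/2,
\]
Lemma 4 with $x=k$ shows that it exceeds $\theta_\infty/2$ with probability at most $N^2e^{-k}\le\alpha/N^2$. Lemma 1 with $\delta=1/N$ and $q=\alpha/N^2$ gives the power bound. The rate conditions imply $k^{3/2}=O(\sigma)=o(\theta_\infty)$, so the bound applies for large $N$ and tends to one.

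For part (b), only the threshold $s=0$ matters. By Cauchy--Schwarz, $E[\sqrt{d_i(0)}]\le\sqrt{\mu_i(0)}$. Hence $\sum_i\sqrt{d_i(0)}\le\theta_\infty/18$ except with probability $18\sigma/\theta_\infty$. Lemma 4 with $x=(\theta_\infty/18)^{2/3}$ and Lemma 1 bound the probability of failing to reject by
\[
8(\sigma/\theta_\infty)^2+18\sigma/\theta_\infty+2e^{-x}/\alpha .
\]
Since $\theta_\infty\le\sum_{i,j}E|\Delta_{ij}(0)|=\sum_i\mu_i(0)\le\sigma^2$, the condition $\theta_\infty/\sigma\to\infty$ forces $\sigma\to\infty$. It also gives $x/\sigma^{2/3}\to\infty$. All three terms therefore tend to zero.
\end{block}

\subsection{Theorem 3}

\begin{block}{Proof of Theorem 3}
The first step chooses a sign pattern. Let $Q$ be a random signing of the complete bipartite graph with $m$ vertices on each side, and let $\Sigma(Q)$ be the sum of its $m^2$ signs. Let $t$ be the largest integer with $P(\Sigma(Q)\ge t)\ge N^{-1/2}$. Fix $a>0$. By the central limit theorem there is $p_a>0$ such that, for large $m$, the signs at a given vertex sum to at least $a\sqrt m$ with probability at least $p_a$. These events are independent across the vertices of one side. Since $m=o(\ln N)$,
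\[
P\big(\Sigma(Q)\ge am^{3/2}\big)\ge p_a^m\ge N^{-1/2}
\]
for large $N$. Hence $t/m^{3/2}\to\infty$. Among the signings with $\Sigma\ge t$, let $W$ minimize $\|\cdot\|_{\sdp}$. Then
\begin{equation}\label{tie}
P\big(\|Q\|_{\sdp}\ge\|W\|_{\sdp}\big)\ge N^{-1/2}.
\end{equation}

The second step builds the model. Form $L=\lfloor N/(2m)\rfloor$ disjoint groups of $2m$ agents and place a copy of $W$ on each. In group $\ell$, let $(D_{ij,1},D_{ij,2})$ equal $(\ell-1,\ell)$ where $W_{ij}=1$ and $(\ell,\ell-1)$ where $W_{ij}=-1$. All other links are zero. For $s\in[\ell-1,\ell)$, the matrix $\Delta(s)=F_1(s)-F_2(s)$ equals $W$ on group $\ell$ and zero elsewhere. For $s\notin[0,L)$ it vanishes. So $\sigma=2m^{3/2}$ and $\theta_\infty\ge2t$, which gives $\theta_\infty/\sigma\to\infty$. The observed statistic is $\|W\|_{\sdp}$.

The third step bounds the power. The data are deterministic, so $B$ is binomial with $R$ trials and some success probability $q$. The groups are signed independently, and \eqref{tie} gives $q\ge1-(1-N^{-1/2})^L\to1$. Rejection requires $B\le\alpha R$. By Markov's inequality applied to $R-B$, this has probability at most $(1-q)/(1-\alpha)\to0$.

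For the unweighted alternatives, keep the first group and set all other links to zero. This leaves $\sigma$ and $\theta_\infty$ unchanged, and $q\ge N^{-1/2}$. If $\alpha=1/N$, $R\ge2N$, and $N\ge4$, then rejection requires $B\le R/N\le qR/2$. By Chebyshev's inequality this has probability at most $4/(qR)\le2N^{-1/2}\to0$.
\end{block}

\end{document}
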